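\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ul}{\underline u}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}
\title{Robust Path Enhancement in Planar Networks:\\ Approximation Schemes for Bounded Relative Increments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study robust lower-bound enhancement of $s$--$t$ paths in undirected planar networks. Edges are upgraded at minimum worst-case cost so that every path reaches a utility target in every scenario. Without uncertainty, this is shortest path interdiction with additive delays. We assume that upgrades and uncertainty together change the utility of an edge by at most a fixed factor, and that each uncertainty set is a box cut by a fixed number of knapsack constraints. For every fixed $\eps>0$, we give a deterministic quasi-polynomial algorithm whose solution costs no more than the optimum and reaches $1-\eps$ times the target. If the utility set is a box and all edge utilities, upgraded or not, lie within a fixed factor of one another, a randomized polynomial-time algorithm attains the same guarantee. On general graphs this guarantee is NP-hard to attain for $\eps<1/5$. The first algorithm rests on a planar decomposition that serves all paths, upgrades and scenarios simultaneously. The second rounds a linear program by interleaving its local solutions in thin layers.
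\end{abstract}

\section{Introduction}

The owner of a network can often improve its performance by upgrading a few existing links, although neither the price of an upgrade nor the state of the network is known in advance. Rezaei and Wei~\cite{RW} model this decision as \emph{robust network enhancement}. In their lower-bound problem, every feasible structure must reach a utility target in every scenario. They give an exact cut-generation method. They also show that replacing the utility uncertainty set $\mathcal U$ by its bounding box costs no more than raising the target by a factor $1+\lambda_{\mathcal U}$. This loss is dictated by the data, and the resulting box problem is still NP-hard. It is natural to ask whether the loss can be made arbitrarily small by an algorithm with a provable running time.

We consider this question when the structures are paths, the classical setting of network interdiction. Let $\mathcal G=(V,E)$ be a connected undirected graph, let $\Omega$ be the set of paths between two vertices $s\ne t$, and let $y_P$ be the incidence vector of $P\in\Omega$. Enhancing an edge $e$ raises its utility, or length, by $\hat u_e\ge0$. For a target $r>0$, the problem is
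\begin{equation}\label{eq:rlb}
z(r):=\min_{x\in\{0,1\}^E}\Big\{\max_{c\in\mathcal C}\ip{c,x}\ \Big|\ \val(x)\ge r\Big\},
\qquad
\val(x):=\min_{P\in\Omega}\min_{u\in\mathcal U}\ip{u+\hat u\cdot x,y_P}.
\end{equation}
All data are nonnegative rationals. We make two assumptions, in which $q$ and $\Lambda$ are fixed constants.
\begin{itemize}
\item[(A1)] There are nonnegative matrices $A$ and $A'$ with $q\geq 1$ rows such that
\[
\mathcal U=\{u\mid \ul\le u\le\bar u,\ A(\bar u-u)\le1\},\qquad
\mathcal C=\{c\mid \underline c\le c\le\bar c,\ A'(c-\underline c)\le1\}.
\]
\item[(A2)] Increments and deviations are relatively bounded: $\bar u+\hat u\le\Lambda\ul$.
\end{itemize}
Assumption (A1) includes boxes and the budgeted sets of Bertsimas and Sim~\cite{BS}. The utility and cost model in the experiments of~\cite{RW} satisfies both assumptions with $q=1$ and $\Lambda<1.3$. Assumption (A2) concerns each edge separately, so different edges may have utilities of very different magnitudes.

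We call $x$ an \emph{$\eps$-solution} if
\[
\max_{c\in\mathcal C}\ip{c,x}\le z(r)\qquad\text{and}\qquad \val(x)\ge(1-\eps)r .
\]
No excess in cost is allowed. Our results are as follows.

\begin{itemize}
\item On planar graphs, under (A1) and (A2), an $\eps$-solution can be found in deterministic quasi-polynomial time for every fixed $\eps>0$ (Theorem~\ref{thm:qptas}). Thus a robustly feasible decision of cost at most $z((1+\eps)r)$ can be computed, with any $\eps$ in place of $\lambda_{\mathcal U}$.

\item If, in addition, $\mathcal U$ is a box and all utilities lie within a fixed factor of one another, an $\eps$-solution can be found in randomized polynomial time (Theorem~\ref{thm:ptas}).

\item Under the respective assumptions, both algorithms yield $(1-\eps)$-approximations for maximizing the shortest path length within a given budget (Corollary~\ref{cor}). To our knowledge, these are the first approximation schemes for this problem that apply to all planar graphs and to arbitrary targets, even without uncertainty.
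\end{itemize}

The schemes do not cover directed graphs or unbounded increments, such as edge deletion. Their exponents grow rapidly with $\Lambda/\eps$, so they are results on approximability and we report no experiments.

\subsection{Literature Review}
The related work concerns path interdiction, robust optimization, and planar approximation.

\subsubsection{Shortest Path Interdiction}
When edges can be lengthened continuously at linear cost, the problem reduces to minimum-cost flow~\cite{FH}. Israeli and Wood~\cite{IW} developed integer programming methods for binary decisions. For edge deletion in general graphs, the maximization version is NP-hard to approximate within a factor below $2$~\cite{Kh}, and within any constant under the Unique Games Conjecture~\cite{Lee}. The minimum-cost version is NP-hard to approximate within a small constant even for length bound four~\cite{Baier}.

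The closest results for planar graphs are due to Pan and Schild~\cite{PS} and Kolman~\cite{Kol}. The former prove strong NP-completeness of directed shortest path interdiction and give a pseudo-polynomial approximation scheme for matching interdiction. The latter solves the length-bounded cut problem exactly, in time exponential in the length bound, using the small treewidth of planar graphs of small radius. We use this argument for small targets. For large targets it fails, because each constraint then involves a long path.

\subsubsection{Robust Optimization}
Bertsimas and Sim~\cite{BS} reduce budgeted cost uncertainty to a polynomial number of nominal problems, and Poss~\cite{Poss} extends this to a fixed number of knapsack constraints. We apply their reduction to the costs. It does not remove the utility uncertainty in~\eqref{eq:rlb}, since different paths may require different dual multipliers.

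\subsubsection{Approximation in Planar Graphs}
We use the layering technique of Baker~\cite{Baker} and the decompositions of Klein, Plotkin and Rao~\cite{KPR}. Planar metrics also embed into graphs of polylogarithmic treewidth with expected distortion $1+\eps$, as shown by Cohen-Addad, Le, Pilipczuk and Pilipczuk~\cite{CLPP}; see Le~\cite{Le} for a recent improvement. Such embeddings control the expected stretch of a given pair in a given metric. In~\eqref{eq:rlb}, both the metric and the path are chosen after the decomposition is fixed. Section~\ref{sec:general} borrows from~\cite{CLPP} the idea of building many balanced separators that rarely reuse the same place. It borrows from the clan embeddings of Filtser and Le~\cite{FL} the idea of duplicating a small part of the graph to obtain a worst-case guarantee. The rounding in Section~\ref{sec:comparable} is a discrete, randomized version of the laminates used in the calculus of variations~\cite{Dac}.

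\medskip
Section~\ref{sec:prelim} dualizes the uncertainty and shows how to exchange utility for cost. Sections~\ref{sec:general} and~\ref{sec:comparable} present the two schemes, and Section~\ref{sec:conclusion} concludes.

\paragraph{Notation.}
We write $n=|V|$, $m=|E|$, and $a\cdot b$ for the componentwise product. A scalar added to or compared with a vector acts on every component. For a walk $P$, the sum of the values $\ell_e$ along $P$ is $\ell(P)$. The distance under lengths $\ell$ is $\dist_\ell$, and $\dist:=\dist_{\ul}$. For an edge $e$, $\dist(v,e)$ is the distance from $v$ to the nearer end of $e$. Throughout, $\eps\in(0,1)$ is a fixed rational number.

Planarity enters only through the following three known results.

\begin{fact}[\cite{DFHT,ST}]\label{f:center}
If every vertex of a planar graph is within $H\ge1$ edges of one of $N$ given vertices, then a tree decomposition of width $O(H\sqrt N)$ can be computed in polynomial time.
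\end{fact}

\begin{fact}[\cite{KPR,Rao}]\label{f:pad}
There is a constant $\beta\geq 1$ with the following property. For every planar graph with positive edge lengths and every $\sigma>0$, there is a random partition of the vertices such that any two vertices in the same part are at distance at most $\beta\sigma$, and each closed ball of radius $\sigma$ lies in a single part with probability at least $1/2$.
\end{fact}

\begin{fact}[\cite{Baker,Bod}]\label{f:baker}
For $L\geq 1$, any $L+1$ consecutive breadth-first layers of a planar graph induce a subgraph for which a tree decomposition of width $O(L)$ can be computed in polynomial time.
\end{fact}

\section{Robust Lower-Bound Enhancement of Paths}\label{sec:prelim}
This section collects the reductions used by the two schemes. We first observe that some restriction on the graph is needed.

\begin{proposition}\label{prop:hard}
On general undirected graphs, finding an $\eps$-solution is NP-hard for every $\eps<1/5$, even with $\ul=\bar u=1$, $\hat u=4$, and no cost uncertainty.
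\end{proposition}
\begin{proof}
Let $r=5$. Path lengths are integers, so the conditions $\val(x)\ge(1-\eps)r$ and $\val(x)\ge r$ coincide. Both say that the enhanced edges meet every $s$--$t$ path with at most four edges. Finding a cheapest such edge set is NP-hard~\cite{Baier}.
\end{proof}

\subsection{Reformulation via Multipliers}
For $d\in\mathbb R_+^E$, a nonnegative matrix $A$ with $q$ rows, and $\tau\in\mathbb R_+^q$, put $d^\tau_e:=d_e\max\{0,1-(A^\intercal\tau)_e\}$. For every binary vector $y$, linear programming duality gives
\begin{equation}\label{eq:dual}
\max\{\ip{\xi,y}\mid 0\le\xi\le d,\ A\xi\le1\}=\min_{\tau\ge0}\big\{\ip{1,\tau}+\ip{d^\tau,y}\big\}.
\end{equation}

We apply this identity first to the costs, as in~\cite{BS,Poss}, with $d=\bar c-\underline c$ and the matrix $A'$. The function minimized in~\eqref{eq:dual} is affine on each cell of the arrangement of the hyperplanes $(A'^\intercal\tau)_e=1$ in $\mathbb R_+^q$. Its minimum is therefore attained at one of at most $(m+q)^q$ vertices, and these do not depend on $y$.

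Suppose that we compute an $\eps$-solution for the single cost vector $\underline c+d^\tau$ at each vertex $\tau$. Let $x^*$ be optimal for~\eqref{eq:rlb}. At the vertex attaining the minimum for $y=x^*$, the output $x$ satisfies
\[
\max_{c\in\mathcal C}\ip{c,x}\le\ip{1,\tau}+\ip{\underline c+d^\tau,x}\le\ip{1,\tau}+\ip{\underline c+d^\tau,x^*}=z(r).
\]
The output of least worst-case cost is thus an $\eps$-solution. \emph{In the proofs below we therefore assume $\mathcal C=\{c\}$.}

For the utilities, take $d=\bar u-\ul$ and the matrix $A$, and let
\[
\mathcal T:=\Big\{\tau\in\tfrac{\eps r}{q}\mathbb Z_+^q\ \Big|\ \ip{1,\tau}\le(\Lambda+1)r\Big\}.
\]
The size of $\mathcal T$ depends only on $q$, $\Lambda$ and $\eps$. Give edge $e$ with status $b\in\{0,1\}$ the length vector $\ell_e(b):=(\bar u_e+\hat u_eb-d_e^\tau)_{\tau\in\mathcal T}$. By (A2),
\begin{equation}\label{eq:range}
\ul_e\le\ell_e(b)\le\Lambda\ul_e .
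\end{equation}
Let $\ell^x(P):=\sum_{e\in P}\ell_e(x_e)$. For $w\in\mathbb R^{\mathcal T}$ define the monotone function $f(w):=\max_{\tau\in\mathcal T}\{w_\tau-\ip{1,\tau}\}$.

\begin{proposition}\label{prop:vector}
Let $P\in\Omega$ and let $\nu:=\min_{u\in\mathcal U}\ip{u+\hat u\cdot x,y_P}$. Then $\min\{r,\nu\}-\eps r\le f(\ell^x(P))\le\nu$.
\end{proposition}
\begin{proof}
By~\eqref{eq:dual}, $\nu$ is the maximum over $\tau\ge0$ of $\ip{\bar u+\hat u\cdot x-d^\tau,y_P}-\ip{1,\tau}$. This gives the upper bound. If $\ul(P)\ge r$, the choice $\tau=0$ gives the lower bound. Otherwise, comparison with $\tau=0$ shows that an optimal $\tau$ has $\ip{1,\tau}\le d(P)\le\Lambda r$. Rounding its components up produces a member of $\mathcal T$. This does not increase $d^\tau$, and it increases $\ip{1,\tau}$ by at most $\eps r$.
\end{proof}

\subsection{Exchanging Utility for Cost}
Both schemes incur a small relative overhead on short edges. The next lemma pays for it by giving up a small part of the target.

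\begin{lemma}\label{lem:thin}
Let $\mathcal G$ be planar, let $\ul>0$, and assume (A2). There is a rational $p\in(0,1)$, computable from $\Lambda$ and $\eps$ alone, such that for every $x^*$ with $\val(x^*)\ge r$ there is an $x'$ with
\[
\val(x')\ge(1-\eps)r
\qquad\text{and}\qquad
\ip{c,x'}+p\sum_{e:\,\ul_e\le pr}c_ex'_e\le\ip{c,x^*}.
\]
\end{lemma}
\begin{proof}
We may take $\beta$ in Fact~\ref{f:pad} and $\Lambda$ to be integers. Put $K:=\Lambda(\beta+2)$, $j:=\lceil4K/\eps\rceil$, and $\sigma_i:=2^{-i}\eps r/K$ for $i=1,\dots,j$. Let $p:=\sigma_j/r\le2^{-j}$.

Draw independent partitions $\mathcal P_1,\dots,\mathcal P_j$ from Fact~\ref{f:pad} for the lengths $\ul$ and the radii $\sigma_1,\dots,\sigma_j$. Call a vertex \emph{deep} if, for every $i$, its ball of radius $\sigma_i$ lies in one part of $\mathcal P_i$. Each vertex is deep with probability at least $2^{-j}\ge p$. Let $Y$ be the set of edges with $\ul_e\le pr$ and a deep end, and obtain $x'$ from $x^*$ by setting the entries in $Y$ to zero. Since $(1+p)(1-p)\le1$, the cost inequality holds in expectation, and hence for some outcome.

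We show that the utility inequality holds for every outcome. Fix $u\in\mathcal U$ and let $P\in\Omega$ have length $\nu<r$ under $u+\hat u\cdot x'$. In particular, $\ul(P)<r$. If $P$ avoided $Y$, it would contradict $\val(x^*)\ge r$. So let $e_1,\dots,e_k$ be the edges of $P$ in $Y$, in order, and let $v_l$ be a deep end of $e_l$.

Let $n_i$ count the indices $l$ for which $v_l$ and $v_{l+1}$ lie in different parts of $\mathcal P_i$. Each such index has $\dist(v_l,v_{l+1})>\sigma_i$. The radii decrease geometrically, so
\[
\sum_{i=1}^j n_i\sigma_i\le2\sum_{l<k}\dist(v_l,v_{l+1})\le2\ul(P)<2r .
\]
Choose $i$ with $n_i\sigma_i\le2r/j$. The sequence $v_1,\dots,v_k$ breaks into $n_i+1$ runs, each within one part of $\mathcal P_i$. For each run, consider the subpath of $P$ from its first edge of $Y$ to its last, both included. Its ends are at distance at most $\beta\sigma_i+2\sigma_j\le(\beta+2)\sigma_i$. Replace it by a $\ul$-shortest path, which has length at most $K\sigma_i$ under $u+\hat u\cdot x^*$.

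The retained edges of $P$ lie outside $Y$, where $x'$ and $x^*$ agree. The new walk therefore shows that
\[
r\le\nu+K\sigma_i(n_i+1)\le\nu+2Kr/j+K\sigma_1\le\nu+\eps r. \qedhere
\]
\end{proof}

\section{Approximation for General Utilities}\label{sec:general}
This section proves the following theorem.

\begin{theorem}\label{thm:qptas}
Fix $q$, $\Lambda$ and $\eps$. For feasible instances of~\eqref{eq:rlb} on undirected planar graphs that satisfy (A1) and (A2), an $\eps$-solution can be computed deterministically in time $2^{(\log m)^{O(1)}}$ times a polynomial in the input size.
\end{theorem}

We begin by normalizing the instance. Scale the utilities so that $r=n/\eps$, and then add $1$ to $\ul$ and $\bar u$. This translates $\mathcal U$, preserves (A2), and raises the utility of each path by at most $\eps r$. Next, delete the vertices $v$ with $\dist(s,v)>r$. Paths through them exceed the target in every scenario. If $t$ is deleted, return $x=0$. For the rest of the section,
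\begin{equation}\label{eq:normal}
\ul\ge1,\qquad r\ge2,\qquad \dist(s,v)\le r\quad\text{for all }v\in V .
\end{equation}

\subsection{Overlapping Splits}
A standard way to decouple the two sides of a separator is to reroute every crossing through a nearby portal. Here this fails, because a path may cross the separator very often and accumulate the rerouting error. We instead let the two sides share the edges near the separator. A path must then travel far before it needs to change sides.

\begin{definition}[Split]
Let $F\subseteq E$ with $|F|\ge2$. An \emph{$\eta$-split} of $F$ is a triple $(F_1,F_2,Z)$, with $F_1\cup F_2=F$ and $Z\subseteq V$, such that
\begin{itemize}
\item[(a)] $|F_1|,|F_2|\le\frac34|F|$;
\item[(b)] every edge $e\in F_1\cap F_2$ has $\ul_e\le\eta r$;
\item[(c)] every path $P$ in $F$ can be cut at some inner vertices $v_1,v_2,\dots$ into subpaths, each contained in $F_1$ or in $F_2$, so that $\sum_l\dist(v_l,Z)\le2\eta\,\ul(P)$.
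\end{itemize}
The vertices of $Z$ are the \emph{portals}. Distances are always measured in the whole graph $\mathcal G$.
\end{definition}

Shared edges are paid for twice. The following lemma shows that they can be spread thinly over a short list of splits.

\begin{lemma}\label{lem:split}
Let $\mathcal G$ be planar and satisfy~\eqref{eq:normal}. Let $\eta\in(0,1/3]$, $\delta\in(0,1)$ and $|F|\ge2$. In time polynomial in the input size, $1/\eta$ and $1/\delta$, one can compute a nonempty list of $O(\delta^{-1}\log r)$ $\eta$-splits of $F$, each with $O(\delta^{-1}\eta^{-4}\log^3r)$ portals, such that every edge lies in $F_1\cap F_2$ for at most a $\delta$ fraction of the list.
\end{lemma}
\begin{proof}
Put $\mu:=1+\lfloor\log_2r\rfloor$, $k:=\lceil\mu(12+1/\delta)\rceil$ and $S_1:=\{s\}$. Round $i=1,\dots,k$ builds a triple from the vertex set $S_i$ as follows.

\emph{Clusters.} Grow a shortest-path forest rooted at $S_i$ and write $h(v):=\dist(v,S_i)\in\{0\}\cup[1,r]$. Vertices of $S_i$ have level $-1$, and any other vertex $v$ has level $\lfloor\log_{1+\eta^2}h(v)\rfloor$. Delete the forest edges that join different levels and call the remaining trees \emph{clusters}. The \emph{top} of a cluster is its vertex nearest to the root. If $v$ belongs to the cluster with top $a$, then
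\begin{equation}\label{eq:radius}
\dist(v,a)\le h(v)-h(a)\le\eta^2h(a).
\end{equation}
Contract every cluster in $\mathcal G$. The result is planar. Following the forest upward shows that each of its vertices is within $H:=1+\lfloor\log_{1+\eta^2}r\rfloor$ edges of $S_i$. By Fact~\ref{f:center}, it has a tree decomposition of width $O(H\sqrt{|S_i|})$.

\emph{Separator.} Assign each edge of $F$ to a node whose bag contains the clusters of both its ends. Choose a node whose removal leaves subtrees with at most $|F|/2$ assigned edges each. Let $Z_i$ be the set of tops of the clusters in its bag. Form one group from the edges of each subtree, and one singleton group from each edge assigned to the chosen node.

All groups have size at most $|F|/2$, so they can be merged into a partition $F=F'\cup F''$ with both parts of size at most $\frac23|F|$. A vertex incident with both $F'$ and $F''$ belongs to a cluster of the chosen bag, that is, to a cluster with top in $Z_i$.

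\emph{Overlap.} Define
\[
N_i:=\{e\in F\mid \dist(a,e)+\ul_e\le\eta h(a)\text{ for some }a\in Z_i\}.
\]
The triple of this round is $(F'\cup N_i,\ F''\cup N_i,\ Z_i)$, and we set $S_{i+1}:=S_i\cup Z_i$. Property (b) holds because $h(a)\le r$.

\emph{Property (c).} List the edges of $P$ outside $N_i$ in order. Suppose that two consecutive members $e,e'$ of this list lie in different parts of $\{F',F''\}$. Let $P'$ be the subpath that starts with $e$ and ends with $e'$. Some inner vertex $v$ of $P'$ is incident with both parts, so it lies in a cluster with top $a\in Z_i$. Cut $P$ at $v$.

Since $e\notin N_i$, inequality~\eqref{eq:radius} shows that the portion of $P'$ before $v$ has length at least
\[
\ul_e+\dist(v,e)\ge\ul_e+\dist(a,e)-\dist(v,a)\ge(\eta-\eta^2)h(a).
\]
The same bound holds for the portion after $v$. Hence $\ul(P')\ge\eta h(a)$ and $\dist(v,a)\le\eta\,\ul(P')$. Each edge of $P$ lies in at most two such subpaths $P'$, which gives the required sum. Between successive cuts, all edges outside $N_i$ lie in the same part. This proves (c).

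\emph{Each edge is shared rarely.} Fix an edge $e$ and one of its ends $v$. Suppose that $e\in N_i$, as witnessed by $a\in Z_i$. Then $h(a)>0$ and $\dist(v,a)\le\eta h(a)$, so
\[
\dist(v,S_i)\ge(1-\eta)h(a)>0
\qquad\text{and}\qquad
\dist(v,S_{i+1})\le\eta h(a)\le\tfrac12\dist(v,S_i).
\]
The numbers $\dist(v,S_i)$ are nonincreasing in $i$ and lie in $\{0\}\cup[1,r]$. Thus $e\in N_i$ in at most $\mu$ rounds.

It follows that $\sum_i|N_i|\le\mu|F|$, so at most $12\mu$ rounds have $|N_i|>|F|/12$. Discard them. The remaining triples satisfy (a). There are at least $\mu/\delta$ of them, so each edge is shared in at most a $\delta$ fraction.

\emph{Number of portals.} For an absolute constant $\kappa$ we have $|Z_i|\le\kappa H\sqrt{|S_i|}$, and therefore $\sqrt{|S_{i+1}|}\le\sqrt{|S_i|}+\kappa H/2$. Consequently $\sqrt{|S_i|}=O(kH)$ and $|Z_i|=O(kH^2)$. Since $H=O(\eta^{-2}\log r)$, the stated bound follows.
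\end{proof}

The square root in Fact~\ref{f:center} is essential. It lets every round refine the clustering around all earlier portals while the number of portals stays polylogarithmic.

\subsection{Dynamic Programming Reformulation}
Let $p$ be given by Lemma~\ref{lem:thin}, and set
\[
D:=1+\lceil\log_{4/3}m\rceil,\quad
\delta:=\frac p{2D},\quad
\eta:=\min\Big\{p,\frac{\eps}{10\Lambda^2D}\Big\},\quad
\alpha:=(1+\eta)(1+4\Lambda\eta).
\]
Then $(1+\delta)^D\le1+p$ and $\alpha^D\le e^{5\Lambda\eta D}\le1+\eps/\Lambda\le2$.

A \emph{subproblem} is a pair $(F,Z)$ of an edge set and a set of \emph{terminals}. The root subproblem is $(E,\{s,t\})$.

\begin{definition}[Plan]
If $F=\{e\}$, a \emph{plan} for $(F,Z)$ is a status $b\in\{0,1\}$, at cost $c_eb$. If $|F|\ge2$, it consists of a split $(F_1,F_2,Z')$ from the list of Lemma~\ref{lem:split} and of plans for $(F_1,Z\cup Z')$ and $(F_2,Z\cup Z')$. Its cost is the sum of their costs.
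\end{definition}

A plan for the root is a binary tree of height less than $D$ whose leaves are copies of edges. It \emph{selects} the vector $x$ with $x_e=1$ exactly when some copy of $e$ has status $1$. Clearly $\ip{c,x}$ is at most the cost of the plan. The plan is \emph{consistent} if all copies of each edge have the same status.

We summarize a plan by the length vectors that it permits between terminals, rounded to a geometric grid as in~\cite{PY}. Let $\mathcal W$ be the set of vectors in $\mathbb R^{\mathcal T}$ whose components are numbers $(1+\eta)^i\le2\Lambda r$ with integers $i\ge0$.

\begin{definition}[Profile]
The \emph{profile} of a plan for $(F,Z)$ is the following subset of $Z\times Z\times\mathcal W$.
\begin{itemize}
\item At a leaf with edge $e$ and status $b$, it contains $(a,a',w)$ if, for one of the two orderings $v,v'$ of the ends of $e$,
\[
w\ge\ell_e(b)+\Lambda\big(\dist(a,v)+\dist(v',a')\big).
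\]
\item At any other node, it contains $(a,a',w)$ if there are $k\ge1$, vertices $a=a_0,a_1,\dots,a_k=a'$, and triples $(a_{l-1},a_l,w_l)$, each in the profile of one of the two children, with $\sum_lw_l\le w$.
\end{itemize}
\end{definition}

The next lemma compares profiles with actual paths.

\begin{lemma}\label{lem:profile}
Let a plan for the root select $x$. Consider a node of height at most $j$ with subproblem $(F,Z)$, and let $a,a'\in Z$.
\begin{itemize}
\item[(i)] If the plan is consistent and $(a,a',w)$ is in the profile of the node, then $\mathcal G$ has an $a$--$a'$ walk $Q$ with $\ell^x(Q)\le w$.
\item[(ii)] Let $P$ be a $v$--$v'$ path in $F$ with at least one edge, and put $w:=\ell^x(P)+\Lambda(\dist(a,v)+\dist(v',a'))$. If $\alpha^{j+1}w\le2\Lambda r$, then the profile contains some $(a,a',w')$ with $w'\le\alpha^{j+1}w$.
\end{itemize}
\end{lemma}
\begin{proof}
Both claims are proved by induction on the height.

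For (i) at a leaf, join $a$ and $a'$ to the ends of the edge by $\ul$-shortest paths and apply~\eqref{eq:range}. At any other node, concatenate the walks supplied by the children.

For (ii) at a leaf, the status is at most $x_e$ and $w\ge1$. It suffices to round each component of $w$ up to a power of $1+\eta$.

At any other node, let $(F_1,F_2,Z')$ be the split. Cut $P$ at $v_1,\dots,v_{k-1}$ as in property (c). Let $a_l\in Z'$ be nearest to $v_l$, and put $(v_0,a_0):=(v,a)$ and $(v_k,a_k):=(v',a')$. For the $l$th subpath $P_l$ define
\[
w_l:=\ell^x(P_l)+\Lambda\big(\dist(a_{l-1},v_{l-1})+\dist(v_l,a_l)\big).
\]
Property (c) and~\eqref{eq:range} give
\[
\sum_lw_l\le w+4\Lambda\eta\,\ul(P)\le(1+4\Lambda\eta)w .
\]
In particular, $\alpha^jw_l\le2\Lambda r$ for every $l$. By induction, a child whose edge set contains $P_l$ has a triple $(a_{l-1},a_l,w'_l)$ with $w'_l\le\alpha^jw_l$. Rounding $\sum_lw'_l$ up to powers of $1+\eta$ gives the required $w'$.
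\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qptas}]
Call a plan for the root \emph{accepted} if $f(w)\ge(1-2\eps)r$ for every triple $(s,t,w)$ in its profile. The algorithm finds a cheapest accepted plan and returns the vector $x$ that it selects.

\emph{Running time.} The profile of a plan is determined by its first split and the profiles of its two subplans. We can therefore compute, from the leaves upward, a cheapest plan for each subproblem and each profile.

The recursion has depth $O(\log m)$ and polylogarithmic branching. Every terminal set has polylogarithmic size by Lemma~\ref{lem:split}. The same is true of $\mathcal W$, because $|\mathcal T|$ is constant. Hence there are $2^{(\log m)^{O(1)}}$ subproblems and profiles. Two profiles can be combined by enumeration within the same bound, since removing cycles shows that sequences with $k\le|Z\cup Z'|$ suffice.

\emph{Cost.} Let $x^*$ be optimal for the original instance. It remains feasible after normalization. Let $x'$ be given by Lemma~\ref{lem:thin}. Choose each split uniformly and independently from its list, and give every copy of $e$ the status $x'_e$. This plan is consistent. By Lemma~\ref{lem:profile}(i), every triple $(s,t,w)$ in its profile satisfies $w\ge\ell^{x'}(P)$ for some $P\in\Omega$. By Proposition~\ref{prop:vector}, the plan is accepted.

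An edge with $\ul_e>pr\ge\eta r$ has exactly one copy, by property (b). Any other edge has at most $(1+\delta)^D\le1+p$ copies in expectation. By Lemma~\ref{lem:thin}, the expected cost of the plan is at most $\ip{c,x^*}$. Thus the output satisfies $\ip{c,x}\le z(r)$.

\emph{Utility.} A path $P\in\Omega$ with $\ul(P)\ge r$ meets the target in every scenario. If $\ul(P)<r$, then $\ell^x(P)\le\Lambda r$. Lemma~\ref{lem:profile}(ii) then provides a triple $(s,t,w)$ in the profile with
\[
w\le\alpha^D\ell^x(P)\le\ell^x(P)+\eps r .
\]
Acceptance gives $f(\ell^x(P))\ge(1-3\eps)r$. By Proposition~\ref{prop:vector}, $\val(x)\ge(1-3\eps)r$. Undoing the normalization loses at most another $\eps r$. Running the algorithm with $\eps/4$ completes the proof.
\end{proof}

\section{Approximation for Comparable Utilities}\label{sec:comparable}
When the utilities of different edges are comparable, a different method gives polynomial running time.

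\begin{theorem}\label{thm:ptas}
Fix $q$, $W$ and $\eps$. Consider feasible instances of~\eqref{eq:rlb} on undirected planar graphs in which $\mathcal C$ satisfies (A1), $\mathcal U=[\ul,\bar u]$ is a box, and $1\le\ul\le\ul+\hat u\le W$. A randomized polynomial-time algorithm returns an $x$ that always satisfies $\val(x)\ge(1-\eps)r$ and is an $\eps$-solution with probability at least $1/2$.
\end{theorem}

Only the scenario $\ul$ matters here, so we take $\bar u=\ul$. Multiply the lengths $\ul_e$ and $\ul_e+\hat u_e$ and the target by $1/\eps$, and round them all up. Feasible decisions remain feasible, and relative to the scaling each length grows by a factor of at most $1+\eps$. After enlarging the constant $W$, we may thus assume that all lengths are integers in $[1,W]$ and that $r\le nW$ is an integer. Assumption (A2) holds with $\Lambda=W$.

\subsection{Slab Formulation}
Call $(\pi,x)$ a \emph{valid pair} on a subgraph if $\pi$ assigns integers to its vertices, $x$ is binary, and
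\begin{equation}\label{eq:valid}
|\pi(v)-\pi(v')|\le\ul_e+\hat u_ex_e\qquad\text{for each of its edges }e=vv' .
\end{equation}
For an integer $r'\geq 0$, we have $\val(x)\ge r'$ exactly when $\mathcal G$ has a valid pair $(\pi,x)$ with $0\le\pi\le r'$, $\pi(s)=0$ and $\pi(t)=r'$. Indeed, one can take distances from $s$, truncated at $r'$.

Number the breadth-first layers from $s$ by $0,1,\dots$, and fix a constant $L$. For each integer $i$, \emph{slab $i$} is the subgraph induced by layers $i,\dots,i+L$. Let $Q_i$ be the convex hull of the valid pairs on slab $i$ with $0\le\pi\le r'$. Our relaxation is
\begin{equation}\label{eq:lp}
\min\big\{\ip{c,\bar x}\ \big|\ \phi(s)=0,\ \phi(t)=r',\ \text{and }(\phi,\bar x)\text{ restricted to slab }i\text{ lies in }Q_i\text{ for all }i\big\}.
\end{equation}
Let $r'\le r$. By Fact~\ref{f:baker}, dynamic programming optimizes a linear function over $Q_i$ in time $(r+1)^{O(L)}$ times a polynomial. By the equivalence of optimization and separation~\cite{GLS}, we can solve~\eqref{eq:lp} in polynomial time. We can also write the restriction of the solution to each slab as a convex combination of valid pairs.

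\subsection{Rounding by Lamination}
The formulation makes neighboring slabs agree only on average. Independent samples may differ by as much as $r$ on a common layer, so they cannot be joined. The next lemma reduces the variance to a constant while barely increasing the cost. It holds in every graph.

\begin{lemma}\label{lem:lam}
Let $(\pi,x)$ be a random valid pair on a subgraph, with $0\le\pi\le r$ and mean $(\phi,\bar x)$. Let $T\ge2$ be an even integer. From $O(r^2)$ independent samples, one can construct in polynomial time a random valid pair $(\pi',x')$ such that, for every vertex $v$ and every edge $e$,
\[
\mathbb E\,\pi'(v)=\phi(v),\qquad \Var\pi'(v)\le T^2,\qquad \mathbb E\,x'_e\le \exp(32W/T)\,\bar x_e .
\]
\end{lemma}
\begin{proof}
We first describe one step with an even period $S$. It applies to any distribution of valid pairs. Give the unit interval $[k,k+1]$ slope $1$ if $k\bmod S<S/2$, and slope $0$ otherwise. Let $\gamma:\mathbb Z\to\mathbb Z$ have these slopes and satisfy $\gamma(0)=0$. Draw $\omega$ uniformly from $\{0,\dots,S-1\}$ and put $g(k):=\gamma(k+\omega)-\gamma(\omega)$. Then
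\[
\mathbb E\,g(k)=k/2\qquad\text{and}\qquad|g(k)-k/2|\le S/4 .
\]
Take two samples $(\pi^0,x^0)$ and $(\pi^1,x^1)$, independent of each other and of $\omega$. Put $\Delta:=\pi^1-\pi^0$ and
\[
\pi^+(v):=\pi^0(v)+g(\Delta(v)).
\]
Given the two samples, $\pi^+$ has mean $(\pi^0+\pi^1)/2$. The step therefore preserves the mean, and
\begin{equation}\label{eq:var}
\Var\pi^+(v)\le\tfrac12\Var\pi^0(v)+S^2/16 .
\end{equation}

For an edge $e=vv'$, inspect the intervals $[k,k+1]$ with $k$ between $\Delta(v)+\omega$ and $\Delta(v')+\omega$, both included. By~\eqref{eq:valid}, there are at most $2W+1$ of them. Set $x^+_e:=x^0_e$ if they all have slope $0$, and $x^+_e:=x^1_e$ if they all have slope $1$. Otherwise set $x^+_e:=\max\{x^0_e,x^1_e\}$.

The difference of $\pi^+$ across $e$ equals that of $\pi^0$ in the first case and that of $\pi^1$ in the second. In the third case it is a convex combination of the two. Hence $(\pi^+,x^+)$ is valid. Given the samples, each of the two slopes occurs among the inspected intervals with probability at most $1/2+2W/S$. Thus
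\begin{equation}\label{eq:growth}
\mathbb E\,x^+_e\le(1+4W/S)\,\mathbb E\,x^0_e .
\end{equation}

Now let $J:=\lceil\log_2r^2\rceil$ and apply $J$ steps in succession. Each step uses two independent samples of the distribution produced by the previous one, so $2^J$ initial samples suffice. The step followed by exactly $i$ further steps uses the period $S_i:=2^{\lfloor i/4\rfloor}T$. By~\eqref{eq:var}, the final variance is at most
\[
2^{-J}r^2+\sum_{i\ge0}2^{-i}S_i^2/16\le1+T^2/4\le T^2 .
\]
By~\eqref{eq:growth}, the mean of $x_e$ grows by a factor of at most $\exp(\sum_{i\geq 0}4W/S_i)=\exp(32W/T)$.
\end{proof}

\begin{example}
Consider a path with unit utilities and unit increments. Suppose that either all edges or none are enhanced, each with probability $1/2$. The potentials of the $k$th vertex are $2k$ and $k$, which drift away from the mean $3k/2$. One step applied to these two pairs enhances alternate blocks of about $S/2$ edges. It enhances about half of the edges, and its potential stays within $S/4$ of the mean. \hfill$\triangle$
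\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:ptas}]
Let $p$ be given by Lemma~\ref{lem:thin}. Choose constants $T$ (even), $M$ and $L\ge2M$, in this order, so that
\begin{equation}\label{eq:const}
\exp(32W/T)\le1+\frac p4
\qquad\text{and}\qquad
2\Big(\frac{T^2}{\eps^2M^2}+\frac{2M}L\Big)\le\frac{p\eps}{4W}.
\end{equation}

If $r<\max\{W/p,M\}$, only layers $0,\dots,r$ matter. They have bounded treewidth by Fact~\ref{f:baker}, and dynamic programming over valid pairs solves the problem exactly.

Otherwise every edge has $\ul_e\le pr$. Put $r':=\lceil(1-\eps)r\rceil$ and let $(\phi,\bar x)$ solve~\eqref{eq:lp}. Lemma~\ref{lem:thin} shows that
\begin{equation}\label{eq:lpbound}
\ip{c,\bar x}\le z(r)/(1+p).
\end{equation}

\emph{Rounding.} Choose a residue modulo $L$ uniformly at random. The layers with this residue are the \emph{boundary layers}. Use the slabs between consecutive boundary layers, including the partial slabs at the two ends, and assign each edge to one of these slabs that contains it. In each of them, obtain a valid pair $(\pi,x')$ from Lemma~\ref{lem:lam}.

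Let $\theta(v)$ be the minimum of $M$ and the distance from the layer number of $v$ to the chosen residue class. Define
\[
\psi(v):=\operatorname{median}\{\phi(v)-\eps\theta(v),\ \pi(v),\ \phi(v)+\eps\theta(v)\}.
\]
On boundary layers $\psi=\phi$, so $\psi$ is well defined on all of $V$. Call an edge \emph{disturbed} if $\psi$ differs from the potential $\pi$ of its slab at one of its ends. Set $x_e:=1$ if $x'_e=1$, or if $e$ is disturbed and $\bar x_e\ge\eps/W$. Otherwise set $x_e:=0$.

\emph{Utility.} We claim that every edge $e=vv'$ satisfies
\[
|\psi(v)-\psi(v')|\le\ul_e+\hat u_ex_e+2\eps\le(1+2\eps)(\ul_e+\hat u_ex_e).
\]
If $e$ is not disturbed, this follows from~\eqref{eq:valid}. If it is disturbed, then
\[
|\phi(v)-\phi(v')|\le\ul_e+\hat u_e\bar x_e\le\ul_e+\hat u_ex_e+\eps .
\]
Moreover, $|\theta(v)-\theta(v')|\le1$. So each of the three arguments of the median changes by at most $\ul_e+\hat u_ex_e+2\eps$ across $e$, and so does the median. This proves the claim. Summing along any $s$--$t$ path and using $M\le r$, we obtain
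\[
\val(x)\ge\frac{\psi(t)-\psi(s)}{1+2\eps}\ge\frac{r'-2\eps M}{1+2\eps}\ge(1-5\eps)r .
\]

\emph{Cost.} A vertex has $\theta(v)<M$ with probability at most $2M/L$. For any residue with $\theta(v)=M$, Chebyshev's inequality shows that $\psi(v)\ne\pi(v)$ has probability at most $T^2/(\eps M)^2$. By~\eqref{eq:const}, each edge is disturbed with probability at most $p\eps/(4W)$. A disturbance adds the edge only if $\bar x_e\ge\eps/W$, so
\[
\mathbb E\,x_e\le\Big(1+\frac p4\Big)\bar x_e+\frac p4\,\bar x_e .
\]
Together with~\eqref{eq:lpbound}, this gives $\mathbb E\ip{c,x}\le(1-p/4)z(r)$. By Markov's inequality, $\ip{c,x}\le z(r)$ with probability at least $p/4$. The cheapest of $\lceil4/p\rceil$ independent outputs therefore succeeds with probability at least $1/2$.

Undoing the initial rounding leaves a utility of at least $(1-6\eps)r$. Running the algorithm with $\eps/6$ completes the proof.
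\end{proof}

The two theorems can be restated with an exact target or with an exact budget.

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm:qptas} or Theorem~\ref{thm:ptas}, and with the corresponding running time and success probability, one can compute
\begin{itemize}
\item[(i)] a decision with $\val(x)\ge r$ and worst-case cost at most $z((1+\eps)r)$, provided that the target $(1+\eps)r$ is attainable;
\item[(ii)] for any budget $B\ge0$, a decision of worst-case cost at most $B$ whose value is at least $1-\eps$ times the largest value attainable within that budget.
\end{itemize}
\end{corollary}
\begin{proof}
For (i), use the target $(1+\eps)r$ and the accuracy $\eps/(1+\eps)$.

For (ii), every decision has $\dist(s,t)\le\val(x)\le\Lambda\dist(s,t)$, with $\Lambda=W$ in the second setting. We may assume $\dist(s,t)>0$. Run the algorithm with accuracy $\eps/2$ for every target $(1+\eps/2)^i\dist(s,t)$ in this range. Skip targets for which it finds no solution. The utility guarantees proved above hold for every output, whether or not the target is attainable.

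Return the affordable output with the largest target, or $x=0$ if there is none. Let $\nu^*$ be the best value within the budget. The largest tested target $r\le\nu^*$ has $z(r)\le B$, so its output is affordable whenever that run succeeds. The returned value is then at least $(1-\eps/2)\nu^*/(1+\eps/2)\ge(1-\eps)\nu^*$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For paths in undirected planar networks, with bounded relative increments and a fixed number of knapsack constraints on the uncertainty, the robust lower-bound problem can be solved at no excess cost and with an arbitrarily small loss in the target. The running time is quasi-polynomial. It is polynomial, with randomization, for box utility uncertainty and comparable utilities. Proposition~\ref{prop:hard} shows that the polynomial-time guarantee cannot be extended to all graphs unless NP has randomized polynomial-time algorithms.

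Two questions remain open. The first is whether Theorem~\ref{thm:qptas} holds with polynomial running time, which would seem to require combining lamination with splits across many length scales. The second is whether (A2) can be removed. It enters when we bound the length of a detour, and deleting an edge can make such a detour arbitrarily long.

\end{document}
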